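# Superposed Edges: Minimax Intensity and Density Estimation and the Limits of Platelets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Willett and Nowak state that their platelet estimator is nearly minimax for finite superpositions of smooth edges. This paper determines what superposition costs. We consider densities and Poisson intensities on $[0,1]^d$, bounded above and below, which are sums of $K$ layers with $C^\alpha$ edges and $C^\beta$ contrasts of bounded total norm. For $\alpha>d-1$ and $\beta>d/2$, we find the minimax squared Hellinger risk up to constants independent of both $K$ and the sample size $n$. The risk passes through as many as four regimes as $K$ grows. One penalized likelihood estimator, not claimed to be fast, attains it adaptively. We then prove lower bounds for partition-based estimators of arbitrary polynomial degree, assuming bounded candidates, a cheap nearly constant candidate, and a codelength penalty that charges for every coefficient. In the plane with $\alpha=\beta=2$, the minimax risk has order $\min(K^{1/3}n^{-2/3},n^{-5/9})$. Convex partitions incur at least $\min(K^{2/3}n^{-2/3},n^{-1/2})$ once $K$ exceeds a constant, and platelets incur at least $n^{-1/2}$ already for $K=2$. A fixed image with two infinitely smooth edges shows that the platelet risk theorem fails for superpositions.**

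Keywords: complexity regularization, horizon model, metric entropy, minimax lower bounds, platelets, wedgelets

## I. Images with Superposed Edges

In emission and projection imaging, the intensities of overlapping objects add, and their edges may cross, touch or run side by side. Willett and Nowak [1, Definition 1] allow for this by admitting finite superpositions of horizon images. For edge and surface smoothness $\alpha,\beta\in(1,2]$, their Theorem 3 asserts that the platelet estimator has risk $O((\log^2 n/n)^{\mu/(\mu+1)})$, where $\mu=\min(\alpha,\beta)$. Apart from the logarithm, this is the rate for a single edge.

This paper makes two contributions. The first is the exact order of the minimax risk as a joint function of the sample size and the number of edges. The second is a pair of lower bounds for estimators that fit polynomials on a partition. Two edges already reduce the platelet exponent to $1/2$. Arbitrary convex cells lose a power of the number of edges in the edge term of the risk. The single-edge results of [1] are unaffected.

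### A. Problem Formulation

Fix $d\ge2$, $\alpha>d-1$ and $\beta>d/2$. In the plane this covers the entire range of the platelet theorem.

We write $\|\cdot\|$ for the $L_2$ norm. The Hölder norm $\|\cdot\|_{C^\gamma}$ is the maximum of the sup norms of the derivatives of order less than $\gamma$ and the Hölder constants of the highest of these. To make the unit balls nested, we take the supremum of this quantity over all exponents up to $\gamma$, which gives an equivalent norm.

**Definition 1** *A horizon set is a set $\{x\in[0,1]^d:x_i\ge\Phi(x_{-i})\}$, for some coordinate $i$ and some $\Phi$ with $\|\Phi\|_{C^\alpha}\le1$. Let*

$$\mathcal S_K=\Big\{g_0+\sum_{k=1}^K g_k1_{A_k}:\ A_k\text{ horizon sets},\ \sum_{k=0}^K\|g_k\|_{C^\beta}\le1\Big\},$$

*and let $\mathcal S_\infty=\bigcup_K\mathcal S_K$. The class $\mathcal F_K$ consists of the probability densities in $1+\frac12\mathcal S_K$.*

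Members of $\mathcal F_K$ take values in $[1/2,3/2]$. No separation or transversality of the edges is assumed. Given $n$ independent observations $X_i$ from $f$, the minimax risk is

$$R_n(K)=\inf_{\hat f}\sup_{f\in\mathcal F_K}\mathbb E\,H^2(f,\hat f),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d,\alpha,\beta$ and on the constant $B$ of Section II. They never depend on $K$ or $n$.

### B. Relation to Earlier Work on Edges and Convex Hulls

The single-edge rates go back to Korostelev and Tsybakov [2]. Wedgelets [3], curvelets [4] and bandlets [5] come within logarithmic factors of them in various smoothness ranges. Imaizumi and Fukumizu [6] obtain nearly minimax rates for a fixed number of pieces with intersecting boundaries, and their upper bounds depend polynomially on that number. In a frame, layers can be approximated separately. For $d=\alpha=\beta=2$ and Gaussian noise, [4] therefore leads to the upper bound $K^{1/3}n^{-2/3}$ up to logarithms. We know of no published matching lower bound in $K$.

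For flat edges and constant contrasts, the analogue of $\mathcal S_\infty$ is the absolutely convex hull of indicators of half-spaces. Its entropy has order $\epsilon^{-2d/(d+1)}$, by Makovoz [7] and Siegel and Xu [8]. This corresponds to the limit $K,\alpha,\beta\to\infty$ of our result. Our lower bound localizes their idea of packing ridge functions in many directions. Their upper bounds use the finite-dimensional parametrization of half-spaces, which curved edges lack. The general convex hull bounds of Carl, Kyrezi and Pajor [9] improve on the risk $n^{-1/2}$ only by logarithms in our range.

The weakness of wedgelets on textures has been remarked on, for instance in [10]. Section IV proves a loss of rate within the class for which platelets were analyzed.

Section II describes the partition-based estimators, Section III gives the minimax risk, and Section IV gives the lower bounds for partitions. The main proofs are in the appendices.

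## II. Partition-Based Estimators

A *partition estimate* is a density $g$ together with a finite partition of $[0,1]^d$ into convex cells. On each cell $S$, $g$ is the positive part of a polynomial of total degree at most $r_S$. Its *size* is the number of coefficients,

$$|g|=\sum_S\binom{r_S+d}{d}.$$

In the plane, it is a *wedgelet estimate* if its cells come from a recursive dyadic partition (RDP) into squares, with each square cut by at most one straight line. Platelet estimates are the case $r_S=1$.

**Definition 2** *Let $\lambda,B\ge1$, where $\lambda$ may depend on $n$. A partition PLE (penalized likelihood estimator) minimizes $-\sum_i\log g(X_i)+\mathrm{pen}(g)$ over a finite family $\Gamma_n$ of partition estimates bounded by $B$, where:*

- *(P1) $\sum_{g\in\Gamma_n}e^{-\mathrm{pen}(g)}\le1$ (the Kraft inequality), and $\mathrm{pen}(g)\ge\lambda|g|$ for all $g$;*
- *(P2) some $g_*\in\Gamma_n$ with $g_*\ge1/4$ has $n\|g_*-1\|^2+\mathrm{pen}(g_*)\le B\lambda$.*

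*In the plane, the PLE is called rich if also:*

- *(P3) whenever a density $\bar g$ with values in $[1/2,3/2]$ is piecewise constant on an RDP with $m$ squares, all of side at least $n^{-1/2}$, some $g_*\in\Gamma_n$ with $g_*\ge1/4$ has $n\|g_*-\bar g\|^2+\mathrm{pen}(g_*)\le B\lambda m$.*

The platelet estimator of [1] uses bounded candidates, a quantization step of order $n^{-2/3}$, and a codelength penalty of $\frac73\log2+\frac83\log n$ per cell. For large $n$ it is a rich PLE with $\lambda=\frac89\log n$. Doubling the penalty, as is done in [1, Theorem 5], preserves these properties.

## III. Error Analysis

### A. The Minimax Risk

Put

$$\rho=\frac{d-1}{\alpha}<1,\qquad b=\frac{2\beta}{d-1}>1,\qquad \kappa=\frac{d-\rho}{2d+1-\rho},\qquad \bar K=\min(K,n^\kappa).$$

Define three effective dimensions,

$$M_0=n^{\frac{d}{2\beta+d}},\qquad M_1=(\bar K^{1-\rho}n^\rho)^{\frac1{1+\rho}},\qquad M_2=(\bar K^{b-1}n)^{\frac1{b+1+1/d}},\tag{1}$$

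and let $M(n)=\max(M_0,M_1,M_2)$. Since $\kappa<d/(2d+1)<1/2$,

$$\bar K\le M_1,\qquad \bar K\le M_2\le n^{d/(2d+1)}.\tag{2}$$

**Theorem 1** *Let $d\ge2$, $\alpha>d-1$ and $\beta>d/2$. For all $n\ge2$ and $1\le K\le\infty$,*

$$R_n(K)\asymp M(n)/n .$$

*The upper bound is attained by a penalized likelihood estimator that does not depend on $\alpha$, $\beta$ or $K$.*

Appendices I and II contain the proof.

**Remark 1** The term $M_0$ comes from the smooth background, $M_1$ from the positions of the edges, and $M_2$ from variations of contrast along them. At $K=n^\kappa$, the edges can fill every position and orientation at the finest detectable scale, and further edges cost nothing. For all $K\ge n^\kappa$,

$$R_n(K)\asymp n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{d+1-\rho}{2d+1-\rho}}.\tag{3}$$

Both exponents exceed $1/2$.

**Corollary 1** *If also $\alpha\le2\beta+1$, the term $M_2$ may be omitted. In particular, for $d=2$ and $\alpha,\beta\in(1,2]$,*

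$$R_n(K)\asymp n^{-\frac{\beta}{\beta+1}}+\min\Big\{K^{\frac{\alpha-1}{\alpha+1}}n^{-\frac{\alpha}{\alpha+1}},\ n^{-\frac{3\alpha-1}{5\alpha-1}}\Big\}.$$

This is verified at the end of Appendix II. For smoother edges, $M_2$ can dominate, although it never does so for a fixed $K$ and large $n$, or for $K=\infty$.

**Example 1** For $d=2$, $\alpha=10$ and $\beta=2$, there are four regimes.

| Number of edges | Order of $R_n(K)$ | Source of difficulty |
|---|---|---|
| $K\le n^{5/18}$ | $n^{-2/3}$ | background |
| $n^{5/18}\le K\le n^{1/3}$ | $K^{6/11}n^{-9/11}$ | contrasts |
| $n^{1/3}\le K\le n^{19/49}$ | $K^{9/11}n^{-10/11}$ | edge positions |
| $K\ge n^{19/49}$ | $n^{-29/49}$ | saturated edge positions |

**Remark 2** Single layers have entropy $O(\epsilon^{-p})$, where $p=\max(2\rho,d/\beta)$, and our assumptions say that $p<2$. If $p>2$, the absolutely convex hull of a bounded set in Hilbert space with entropy $O(\epsilon^{-p})$ obeys the same bound [9]. The single-edge rate $n^{-2/(2+p)}$ then holds for every $K$. Except for the boundary $p=2$, Theorem 1 thus covers every case in which the number of layers can affect the rate.

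### B. Poisson Intensity Estimation

Theorem 1 also holds when one observes a Poisson process of intensity $nf$. The lower bound uses only the Kullback–Leibler divergence between the laws of the data, which is $n\,\mathrm{KL}(f,g)$ in both models. For the upper bound, condition on the number $N$ of events. By (1), $M(t)$ is nondecreasing and $M(t)/t$ is nonincreasing. Hence $M(N)/N\le2M(n)/n$ when $N\ge n/2$. The remaining event has probability at most $e^{-n/8}$.

## IV. Lower Bounds for Partitions

### A. Platelet Estimation

**Theorem 2** *Let $d=2$ and $\alpha,\beta>1$. Let $\hat f$ be a partition PLE whose candidates are wedgelet estimates of arbitrary degrees, and let $n\ge C\lambda$.*

*(i) Some $f\in\mathcal F_2$ with two parallel straight edges has $\mathbb E H^2(f,\hat f)\ge c(\lambda/n)^{1/2}$. If $\hat f$ is rich and $\mathrm{pen}/2$ satisfies the Kraft inequality, then*

$$\sup_{f\in\mathcal F_2}\mathbb E H^2(f,\hat f)\asymp(\lambda/n)^{1/2}.$$

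*(ii) There is a fixed $f^\circ\in\mathcal F_2$, with $C^\infty$ edges and constant contrasts, such that for $m\ge C$ every wedgelet estimate of size at most $m$ has $\|f^\circ-g\|^2\ge c/(m\log^4m)$. If $\hat f$ is rich, then*

$$\mathbb E H^2(f^\circ,\hat f)\ge c(\lambda/n)^{1/2}/\log^4n .$$

The proof is in Appendix III.

**Remark 3** The image $f^\circ$ is a sum of two horizon images, and $\mu/(\mu+1)>1/2$. Part (ii) therefore contradicts [1, Theorem 3], even if the constant there may depend on the image. The gap lies in the passage from one edge to several. Adding the platelet approximations of two layers gives a good approximation by overlapping platelets, but the estimator searches only over partitions.

### B. Arbitrary Convex Partitions

One might respond by allowing several cuts per square, oblique trees or triangulations. The next bound applies to all of these.

**Theorem 3** *Let $d\ge2$, $\alpha>d-1$, $\beta>d/2$, $K\ge C$ and $n\ge C\lambda$. Every partition PLE satisfies*

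$$\sup_{f\in\mathcal F_K}\mathbb E H^2(f,\hat f)\ge c\min\Big\{\Big(\frac{\lambda K^{d-2\rho}}{n}\Big)^{\frac1{1+\rho}},\ \Big(\frac\lambda n\Big)^{\frac2{d+2}}\Big\}.$$

*Images with constant contrasts suffice.*

The proof is in Appendix IV.

**Remark 4** In the plane, the factor $K^{(\alpha-1)/(\alpha+1)}$ of Corollary 1 is squared in this bound. For $K=\infty$, comparison with (3) shows that every partition PLE loses a power of $n$, for all $d,\alpha,\beta$ in our range. The example weaves the edges together, so that a partition must pay for their crossings.

## V. Conclusions and Open Problems

For $\alpha>d-1$ and $\beta>d/2$, Theorem 1 gives the exact order of the cost of superposition. Under the conditions of Definition 2, penalized partitions cannot attain this order for all $K$, and free choice of polynomial degree does not change that.

Three questions are left open. Our optimal estimator searches over nets, and we give no fast algorithm for it. We do not prove that the dependence on $K$ in Theorem 3 is sharp. We also do not determine whether logarithmic factors appear at the boundary $p=2$.

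## Appendix I: Proof of the Minimax Lower Bound

Write $x=(u,y)$ with $u\in\mathbb R^{d-1}$. Given $s,w>0$, consider the planes

$$L_{\nu,j}(u)=w(\nu\cdot u/s+j),\qquad \nu\in\mathbb Z^{d-1},\ j\in\mathbb Z .$$

Thin slabs along these planes overlap heavily, but they cannot cancel.

**Lemma 1** *Let $U\subset\mathbb R^{d-1}$ be an axis-parallel cube of side $s/2$, and let $E_{\nu,j}=\{(u,y):u\in U,\ 0\le y-L_{\nu,j}(u)<w/4\}$. For finitely supported real coefficients,*

$$\Big\|\sum a_{\nu,j}1_{E_{\nu,j}}\Big\|^2_{L_2(\mathbb R^d)}\ge c\,s^{d-1}w\sum a_{\nu,j}^2 .$$

**Proof of Lemma 1** Rescale so that $s=w=1$. The Fourier transform of the sum in $y$ has modulus

$$\frac{|\sin(\pi\xi/4)|}{\pi|\xi|}\,\Big|\sum_\nu \hat a_\nu(\xi)e^{-2\pi i\xi\nu\cdot u}\Big|,\qquad \hat a_\nu(\xi)=\sum_ja_{\nu,j}e^{-2\pi ij\xi}.$$

For $\xi\in[2,3]$, the first factor is bounded below. Also, $U$ contains a cube of side $1/\xi$, on which the exponentials in $u$ are orthogonal. The squared modulus therefore has integral at least $c\sum_\nu|\hat a_\nu(\xi)|^2$ over $U$. Integrate over $[2,3]$, a full period of each $\hat a_\nu$, and apply Plancherel's theorem. ■

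**Proof of the lower bound in Theorem 1** We build a hypercube of dimension comparable to each $M_i$.

For $s\le1$, choose $\lfloor1/s\rfloor^{d-1}$ disjoint cubes $Q$ of side $s$ in $[0,1]^{d-1}$. Let $\varphi_Q$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube of side $s/2$. Any subsum of the $\varphi_Q$ has $C^\gamma$ norm at most $Cs^{-\gamma}$, for $\gamma\in\{\alpha,\beta\}$.

Let $w\le1/8$. Call $L_{\nu,j}$ admissible if $|\nu|_\infty\le c_0s/w$ and $jw\in[1/2,5/8]$. For small $c_0$, admissible planes take values in $[3/8,3/4]$ and have $C^\alpha$ norm at most $3/4$. There are at least $cs^{d-1}w^{-d}$ of them. Provided that

$$s^{d-1}w^{-d}\ge\bar K,\tag{4}$$

we can choose a set $\Lambda$ of admissible planes with $c\bar K\le|\Lambda|\le\max(1,\bar K/2)$. Below, $\varepsilon_0$ is a small constant and $\omega$ is a vector of zeros and ones.

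*(a) Edge positions.* Take $s=(\bar K/M_1)^{1/(d-1)}$ and $w=c_1s^\alpha$. Then

$$s^\alpha=\bar KM_1/n=(\bar K^2/n)^{1/(1+\rho)}\le1 .$$

Thus $s^{d-1}w^{-d}\ge(n/\bar K^2)^{(d-\rho)/(1+\rho)}$, and (4) follows from $\bar K\le n^\kappa$. Put

$$F_\omega=\frac{\varepsilon_0}{\bar K}\sum_{L\in\Lambda}1\Big\{y\ge L(u)+\frac w4\sum_Q\omega_{L,Q}\varphi_Q(u)\Big\}.$$

For small $c_1$ these are indicators of horizon sets. The amplitude $a=\varepsilon_0/\bar K$ satisfies $a^2s^{d-1}w=c_1\varepsilon_0^2/n$.

*(b) Contrasts.* If $K=1$ then $M_2\le M_0$, so assume $K\ge2$. Take $s=(\bar K/M_2)^{1/(d-1)}$, which is at most one by (2), and $w=M_2^{-1/d}/8$. Then (4) holds. Put

$$F_\omega=\frac{\varepsilon_0s^\beta}{\bar K}\sum_{L\in\Lambda}\Big(\sum_Q\omega_{L,Q}\varphi_Q(u)\Big)\big(1\{y\ge L(u)\}-1\{y\ge L(u)+w/4\}\big).$$

This uses $2|\Lambda|\le K$ layers. The amplitude $a=\varepsilon_0s^\beta/\bar K$ satisfies $a^2s^{d-1}w=\varepsilon_0^2/(8n)$.

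In both cases $F_\omega=F_{\mathbf 0}+\sum_\tau\omega_\tau\psi_\tau$, where $\tau=(L,Q)$. The number of indices is of order $\bar Ks^{-(d-1)}$, which is $M_1$ in (a) and $M_2$ in (b). Above the central cube of $Q$, the function $\psi_{L,Q}$ is $\pm a$ times the indicator of a slab from Lemma 1. Applying the lemma above each central cube gives the second of the bounds

$$\|\psi_\tau\|^2\le\frac{C\varepsilon_0^2}{n},\qquad \Big\|\sum a_\tau\psi_\tau\Big\|^2\ge\frac{c\varepsilon_0^2}{n}\sum a_\tau^2 .\tag{5}$$

The first is immediate from the size of the support.

*(c) Background.* Place smooth bumps $\psi_\tau$ of height $\varepsilon_0h^\beta$ in disjoint cubes of side $h=M_0^{-1/d}/2$ within $\{y\ge1/2\}$, and let $F_\omega=\sum\omega_\tau\psi_\tau$. This gives (5) with a number of indices of order $M_0$.

In all three cases $F_\omega$ vanishes for $y<3/8$, and its contrasts have total $C^\beta$ norm at most $C\varepsilon_0$. Fix a smooth $\zeta(y)$ supported in $(0,3/8)$ with integral one, and set

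$$f_\omega=1+F_\omega-\zeta\int F_\omega .$$

For small $\varepsilon_0$, we have $f_\omega\in\mathcal F_K$. By (5) and $\mathrm{KL}(f,g)\le\int(f-g)^2/g$, neighboring vertices have $n\,\mathrm{KL}\le1/4$. Also, $\|f_\omega-f_{\omega'}\|^2$ is at least $c/n$ times the Hamming distance between $\omega$ and $\omega'$.

Assouad's lemma [11, Theorem 2.12] now bounds the squared $L_2$ risk below by $cM_i/n$. Finally, truncating an estimator to $[1/2,3/2]$ can only decrease $H^2$, and afterwards $H^2\ge\|f-\hat f\|^2/6$. ■

## Appendix II: Proof of the Minimax Upper Bound

We first approximate $\mathcal S_K$ by a union of linear spaces, with a remainder of small Gaussian width. We then deduce an entropy bound, and finally apply the Li–Barron inequality.

Let $W$ be white noise on $[0,1]^d$, let $G(T)=\mathbb E\sup_{F\in T}|W(F)|$, and let $N(\epsilon,T)$ be the $L_2$ covering number. The width $G$ is subadditive over sums of sets, unchanged by taking absolutely convex hulls, and not increased by orthogonal projections. For sets whose elements have norm at most $r$, we use the standard inequalities [12]

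$$G(T)\le C\int_0^r\sqrt{1+\log N(\epsilon,T)}\,d\epsilon,\qquad \log N(\epsilon,T)\le C\,G(T)^2/\epsilon^2,\tag{6}$$

$$G(T_1\cup\dots\cup T_J)\le\max_jG(T_j)+Cr\sqrt{\log J}.\tag{7}$$

These are Dudley's bound, Sudakov's bound and a consequence of Gaussian concentration. Combining the first two is a familiar way to cover convex hulls.

Let $\mathcal B$ be the unit ball of $C^\beta$. By [13], its sup-norm entropy is at most $C\epsilon^{-d/\beta}$. The same result, applied to the edge functions, gives for $\eta\le1$ a family $\mathcal A_\eta$ of horizon sets with $\log|\mathcal A_\eta|\le C\eta^{-\rho}$. Every horizon set $A$ has $|A\triangle A'|\le\eta$ for some $A'\in\mathcal A_\eta$.

**Lemma 2** *For $\eta\le1$, let $T_\eta$ consist of the functions $g(1_A-1_{A'})$, where $g\in\mathcal B$ and $A,A'$ are horizon sets with $|A\triangle A'|\le\eta$. Then $G(T_\eta)\le C\eta^{(1-\rho)/2}$.*

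**Proof of Lemma 2** All norms are at most $\sqrt\eta$. For $\epsilon\le\sqrt\eta$, first round $g$ to sup-norm accuracy $\epsilon/\sqrt\eta$, and then round $A,A'$ into $\mathcal A_{\epsilon^2}$. This gives

$$\log N(3\epsilon,T_\eta)\le C(\sqrt\eta/\epsilon)^{d/\beta}+C\epsilon^{-2\rho}.$$

Both exponents are below two, so Dudley's integral is at most $C(\eta^{1/2}+\eta^{(1-\rho)/2})$. ■

For dyadic $h\le1$, let $V_h$ be the space of piecewise polynomials of degree less than $\beta$ on the dyadic cubes of side $h$. Let $P_h$ be the orthogonal projection onto it.

**Lemma 3** *Fix a horizon set $A$ and dyadic $w\le s\le1$. Then*

$$G\{(I-P_w)[(g-P_sg)1_A]:g\in\mathcal B\}\le C\big(w^{1/2}s^{\beta-(d-1)/2}+w^{\beta-d/2}\big).\tag{8}$$

*Moreover, the set $\{(I-P_w)[g1_A]:g\in\mathcal B\}$ has width at most $C(w^{1/2}+w^{\beta-d/2})$, and its elements have norm at most $Cw^{1/2}$.*

**Proof of Lemma 3** Taylor's theorem gives $\|g-P_hg\|_\infty\le Ch^\beta$. Write $g=\sum_hg_{(h)}$, where $g_{(1)}=P_1g$ and $g_{(h)}=P_hg-P_{2h}g$ otherwise. Expand $g_{(h)}$ in the rescaled monomials $p$ supported on single cubes of side $h$, normalized so that $\|p\|_\infty=1$. The coefficients are at most $Ch^\beta$. Scale $h$ therefore contributes at most

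$$Ch^\beta\sum_p\|(I-P_w)[p1_A]\|$$

to the width.

The edge of $A$ is Lipschitz, so it meets $O(h^{-(d-1)})$ cubes of side $h$. If $h\ge w$, the function $(I-P_w)[p1_A]$ is supported on the cubes of side $w$ that meet the edge, and these have total volume $O(w)$. By Cauchy–Schwarz, the sum over $p$ is then at most $Ch^{-(d-1)/2}w^{1/2}$. If $h<w$, it is at most $Ch^{-d/2}$.

Summing these geometric series over $h<s$ proves (8), and summing over all $h$ proves the second width bound. Treating separately the cubes that meet and miss the edge bounds the norms by $C(w^{1/2}+w^\beta)\le Cw^{1/2}$. ■

**Proof of the upper bound in Theorem 1** For real $t\ge1$, let $M=M(t)$ and $\epsilon_t^2=M/t$.

*Step 1.* We claim that $\mathcal S_K$ lies in a union of at most $e^{CM}$ sets $V+T$, where $V$ is a linear space and

$$\dim V\le CM,\qquad G(T)^2\le CM^2/t.\tag{9}$$

Choose a dyadic $w\in(M^{-1/d}/2,M^{-1/d}]$. Then $\dim V_w\le CM$, and $M\ge M_0$ gives $w^{2\beta-d}\le M^2/t$.

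Suppose first that $K\ge t^\kappa$. Take $V=V_w$ and $T=(I-P_w)\mathcal S_\infty$. The whole cube is a horizon set, so $T$ lies in the absolutely convex hull of the functions $(I-P_w)[g1_A]$ with $g\in\mathcal B$. Write $g1_A=g(1_A-1_{A'})+g1_{A'}$, with $A'\in\mathcal A_w$ close to $A$. Lemmas 2 and 3, together with (7) over $\mathcal A_w$, give

$$G(T)^2\le C(w^{1-\rho}+w^{2\beta-d}).$$

Here $M\ge M_1=t^{d/(2d+1-\rho)}$, so $w^{1-\rho}\le M^2/t$. This proves (9).

Now suppose that $K<t^\kappa$, so that $K\le M$ by (2). Split each layer of $F\in\mathcal S_K$, including the background, into $\lceil K\|g_k\|_{C^\beta}\rceil$ equal parts. After relabeling and padding with zeros,

$$F=\frac1K\sum_{k=1}^{3K}g_k1_{A_k},\qquad g_k\in\mathcal B .$$

Put $\eta=(K/M)^{1/\rho}$ and round each $A_k$ to $A_k'\in\mathcal A_\eta$. There are at most $e^{CK\eta^{-\rho}}=e^{CM}$ possible tuples $(A_k')$. Let $s$ be the larger of $w$ and the largest dyadic number not exceeding $(K/M)^{1/(d-1)}$. For each tuple define

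$$V=V_w+\sum_k1_{A_k'}V_s .$$

Since $V_s\subset V_w$, only the cubes that meet an edge add dimensions. Hence $\dim V\le CM+CKs^{-(d-1)}\le CM$. Modulo $V$, the function $F$ equals

$$\frac1K\sum_k\Big(g_k(1_{A_k}-1_{A_k'})+(I-P_w)[(g_k-P_sg_k)1_{A_k'}]\Big).$$

By Lemmas 2 and 3, the set $T$ of these remainders satisfies

$$G(T)^2\le C\big(\eta^{1-\rho}+ws^{2\beta-d+1}+w^{2\beta-d}\big).$$

The inequality $\eta^{1-\rho}\le M^2/t$ is equivalent to $M\ge M_1$. If $s=w$, the middle term is at most the last. Otherwise it is at most $M^{-1/d}(K/M)^{b-1}$, which is at most $M^2/t$ because $M\ge M_2$. This proves the claim.

*Step 2.* By (9) and Sudakov's bound, each $T$ is covered by $e^{CM}$ balls of radius $\epsilon_t$. Thus $\mathcal S_K$ lies within $\epsilon_t$ of a union of $e^{CM}$ affine spaces of dimension at most $CM$. A volume comparison in each space shows that the part of $\mathcal S_K$ in any ball of radius $3\epsilon_t$ is covered by $e^{CM}$ balls of radius $2\epsilon_t$. Since $2\epsilon_{t/2}\le3\epsilon_t$, for $t\ge2$ we obtain

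$$\log N(2\epsilon_t,\mathcal S_K)\le\log N(2\epsilon_{t/2},\mathcal S_K)+CM(t).$$

For $t<2$ one ball suffices. By (1), $M(t/2)\le2^{-c}M(t)$, so iteration yields

$$\log N(2\epsilon_n,\mathcal S_K)\le CM(n).\tag{10}$$

All constants so far are bounded on compact sets of permitted $(\alpha,\beta)$.

*Step 3.* We use the Li–Barron inequality [14], in the form of [1, Theorem 5]. If $\sum e^{-\pi(g)}\le1$ on a finite family of densities, the minimizer of $-\sum_i\log g(X_i)+2\pi(g)$ satisfies

$$\mathbb EH^2(f,\hat f)\le\min_g\{\mathrm{KL}(f,g)+2\pi(g)/n\}.\tag{11}$$

Consider the $n^3$ triples

$$\alpha'=d-1+\frac i{\log n},\qquad\beta'=\frac d2+\frac j{\log n},\qquad K'\in\{1,\dots,n-1,\infty\},$$

where $1\le i,j\le n$. For each triple, take a smallest $2\epsilon_n$-net $\Gamma$ of the corresponding density class, consisting of members of that class. By (10), $\log|\Gamma|\le CM(n)$ for that triple. Give its elements the codelength $\pi=\log|\Gamma|+3\log n$, and use the union of the nets in (11).

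Round the true $\alpha,\beta$ down to the grid, and replace $K$ by $\infty$ if $K\ge n$. This enlarges the class. It changes $M(n)$ by a bounded factor, because $\log M(n)/\log n$ is locally Lipschitz in $(\alpha,\beta)$, uniformly in $K$. Since $\mathrm{KL}(f,g)\le2\|f-g\|^2$ and $\log n\le CM_0$, the right side of (11) is at most $CM(n)/n$. The finitely many $n$ for which this rounding is unavailable are absorbed in $C$. ■

**Proof of Corollary 1** Put $s=(\bar K/M_2)^{1/(d-1)}\le1$ and $w=M_2^{-1/d}$, so that $s^{2\beta}w=\bar KM_2/n$. If $s\le w$, then $w^{2\beta}\ge M_2/n$, which means $M_2\le M_0$. If $s>w$ and $\alpha\le2\beta+1$, then $s^\alpha\ge\bar KM_2/n$, which means $M_2\le M_1$. The planar formula follows by substitution. ■

## Appendix III: Proof of the Platelet Lower Bound

The first lemma converts an approximation lower bound into a risk bound.

**Lemma 4** *Let $\hat f$ be a partition PLE and let $f$ be a density with values in $[1/2,3/2]$. Suppose that some $g_*\in\Gamma_n$ with $g_*\ge1/4$ has $n\|f-g_*\|^2+\mathrm{pen}(g_*)\le D$. Let $\Delta\le D/n$, and suppose that $\|f-g\|^2\ge\Delta$ for all $g\in\Gamma_n$ with $|g|\le18D/\lambda$. Then $\mathbb EH^2(f,\hat f)\ge\Delta/(4B+6)$.*

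**Proof of Lemma 4** Note that $D\ge1$. The product $\prod_i(f/g_*)(X_i)$ has mean $(\int f^2/g_*)^n\le e^{4D}$. It therefore exceeds $e^{6D}$ with probability at most $e^{-2}$. Outside this event, $\hat f=g$ implies

$$\prod_i(g/f)(X_i)\ge e^{\mathrm{pen}(g)-7D}.\tag{12}$$

If $\|f-g\|^2<\Delta$, then $\mathrm{pen}(g)>18D$, and the left side of (12) has second moment $(\int g^2/f)^n\le e^{2D}$. So (12) has probability at most

$$e^{16D-2\mathrm{pen}(g)}\le e^{-2}e^{-\mathrm{pen}(g)}.$$

By the Kraft inequality, $\|f-\hat f\|^2\ge\Delta$ with probability at least $1-2e^{-2}>1/2$. Finally, $H^2(f,\hat f)\ge\|f-\hat f\|^2/(2B+3)$. ■

We use the planar images

$$f(x,y)=f_0+a\,1\{1/3\le y<1/3+v(x)\},\qquad a=\tfrac18,\quad f_0=1-a\int_0^1v.\tag{13}$$

They belong to $\mathcal F_2$ whenever $v\ge0$ and $\|v\|_{C^\alpha}\le1/2$.

**Lemma 5** *Let $f$ be as in (13), with $\delta\le v\le2\delta$ on an interval $I$ of length $\ell$. Every wedgelet estimate with $|g|\le\ell/(2304\,\delta)$ has $\|f-g\|^2\ge a^2\ell\delta/16$.*

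**Proof of Lemma 5** We use the Remez inequality [15, Theorem 5.1.1]. If a polynomial of degree $r$ is bounded by one on all but a fraction $\theta$ of an interval, then it is bounded on the whole interval by the Chebyshev value

$$T_r\Big(\frac{1+\theta}{1-\theta}\Big)\le\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^r .$$

This is at most two if $(r+1)^2\theta\le1/36$.

The squares of the RDP that meet the line $y=1/3$ project to a partition of $[0,1]$. For such a square, let $h$ be its side and $r$ the largest degree used in it. Call it *large* if $h\ge576(r+1)^2\delta$. Since $(r+1)^2\le2\binom{r+2}{2}$, the other squares have total side length at most $1152\,\delta|g|\le\ell/2$.

Fix $x\in I$ in the projection of a large square, avoiding the finitely many vertical cell boundaries. The line $y=1/3$ is at distance at least $h/3$ from the top and bottom of the square. The strip $[1/3,1/3+v(x))$ is therefore at distance at least $h/4$ from both.

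The cut divides the vertical section of the square into at most two intervals, each reaching the top or the bottom. One of them, $J$, contains at least half of the strip, and so $|J|\ge h/4$. On $J$, $g$ is the positive part of a polynomial $p$ of degree at most $r$.

Suppose that $\int_J(f-g)^2dy<a^2\delta/8$. Then $|f-g|\le a/4$ outside a set of length $2\delta$. Hence $|p-f_0|\le a/4$ outside a set of length $4\delta$, a fraction at most $16\delta/h$ of $J$. The Remez inequality gives $|p-f_0|\le a/2$ throughout $J$. But then $|f-g|\ge a/2$ on half of the strip, and $\int_J(f-g)^2dy\ge a^2\delta/8$, a contradiction.

Integrating over these $x$, which have measure at least $\ell/2$, proves the lemma. ■

**Proof of Theorem 2** For the lower bound in (i), take $v\equiv\delta=\varepsilon_0(\lambda/n)^{1/2}$. Since $\|f-1\|^2\le\delta$, (P2) allows $D=2n\delta+2B\lambda$ in Lemma 4. For small $\varepsilon_0$, we have $18D/\lambda\le1/(2304\,\delta)$. Lemmas 4 and 5 give risk at least $c\delta$.

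Next let $f\in\mathcal F_2$ be arbitrary, and choose a dyadic $h$ with $(\lambda/n)^{1/2}\le h<2(\lambda/n)^{1/2}$. Start from a uniform RDP of side comparable to $\sqrt h$, and refine along the two edges down to side $h$. This uses $O(1/h)$ squares. The contrasts are Lipschitz, so averaging $f$ over the squares gives a density with squared error $O(h)$. If the PLE is rich, (P3) supplies $g_*\ge1/4$ with

$$n\|f-g_*\|^2+\mathrm{pen}(g_*)\le C\sqrt{\lambda n}.\tag{14}$$

Applying (11) with $\pi=\mathrm{pen}/2$ completes (i).

For (ii), define $f^\circ$ by (13) with $v(x)=\varepsilon_0e^{-1/x}$ and $v(0)=0$. For small $\delta$, the interval on which $\delta\le v\le2\delta$ has length at least $c/\log^2(1/\delta)$. Take $\delta=c'/(m\log^2m)$, with $c'$ small and $m$ large. Lemma 5 then gives the stated approximation bound. For the risk bound, apply Lemma 4 with $D=C\sqrt{\lambda n}$ from (14) and $m=18D/\lambda\asymp(n/\lambda)^{1/2}$. ■

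## Appendix IV: Proof of the Convex Partition Lower Bound

Let $q$ and $1/s$ be positive integers, let $w=c_1s^\alpha$, and let $a=\varepsilon_0/q$. Use the coordinates

$$z_i=x_i/s\quad(i<d),\qquad z_d=(x_d-1/2)/w .$$

Put $\theta=1/(64d)$. Fix a smooth one-periodic function $\vartheta$ with values in $[0,1]$ and with $\vartheta(z)=z$ on $[\theta,1-\theta]$. Define $\xi_i=z_d+\vartheta(z_i)$ for $i<d$, and $\xi_d=z_d$. Let $\chi(\xi)=(-1)^{\lfloor q\xi\rfloor}$ on $[0,2)$ and $\chi=0$ elsewhere. Our image is

$$f=1+a\sum_{i=1}^d2^i\chi(\xi_i).\tag{15}$$

Each term of the sum has $2q+1$ edges. For small $c_1$, these bound horizon sets, and each term integrates to zero in $x_d$. The total contrast is at most $Caq$. So for small $\varepsilon_0$ we have $f\in\mathcal F_{3dq}$ and $\|f-1\|^2\le Ca^2w$.

**Lemma 6** *There are $q_0,c_2>0$, depending only on $d$, such that if $q\ge q_0$, every partition estimate with $|g|\le c_2q^ds^{-(d-1)}$ has $\|f-g\|^2\ge c_2a^2w$.*

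**Proof of Lemma 6** Work in the coordinates $z$ and intersect all cells with $\Omega=[0,1/s]^{d-1}\times[0,1)$. Convexity and degrees are preserved. On $\Omega$, the function $f$ has $2^d$ possible values, spaced $4a$ apart, and its value determines every sign $\chi(\xi_i)$. Let

$$E=\{z\in\Omega:|f-g|\ge a\}.$$

Let $\Omega'$ be the set where some $z_i$, $i<d$, is within $2\theta$ of an integer. Then $|\Omega'|\le|\Omega|/16$. Put $\ell_0=6\sqrt d/q$, which is at most $\theta$ for large $q$.

Call a cell $S$ of degree $r$ *large* if $|S|^{1/d}\ge2^{d+2}d(r+1)\ell_0$. Since $(r+1)^d\le d!\binom{r+d}{d}$, the other cells have total volume at most $Cq^{-d}|g|$. For small $c_2$, this is at most $|\Omega|/2$.

Fix a large cell and consider its chords parallel to a diameter. Chord length is concave on the projection $S'$ of $S$ along this direction, so

$$|S|\ge|S'|\operatorname{diam}(S)/d\ge|S'|\,|S|^{1/d}/d .$$

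At least half of the volume of $S$ therefore lies on chords $J$ with

$$|J|\ge|S|^{1/d}/(2d)\ge2^{d+1}(r+1)\ell_0 .$$

Cut such a chord into disjoint segments of length $\ell_0$, discarding the remainder. Let $p$ be the polynomial of the cell, restricted to $J$. Call a segment *quiet* if $p$ is constant, or if on that segment $p$ avoids the $2^d-1$ midpoints between consecutive values of $f$. At most $2^dr$ segments are not quiet, so quiet segments cover at least half of $J$. Outside $E$ we have $g=p$ and $|p-f|<a$. Thus all points of a quiet segment outside $E$ share the same value of $f$.

Consider a quiet segment that is not contained in $\Omega'$. Along it, each $z_i$ with $i<d$ stays at distance at least $\theta$ from the integers, so every $\xi_i$ is affine. If $e$ is the unit direction of the segment, the slopes are $e_d+e_i$ for $i<d$, and $e_d$. One of them has modulus between $1/(2\sqrt d)$ and $2$.

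The corresponding $\xi_i$ changes by at least $3/q$ along the segment. So the segment contains two intervals, each of length at least $1/(2q)$, on which $\chi(\xi_i)$ has opposite signs. One of these intervals lies in $E$. Summing over the quiet segments gives

$$|J|/2\le|J\cap\Omega'|+12\sqrt d\,|J\cap E| .$$

Integrate over the long chords of all large cells, which carry volume at least $|\Omega|/4$. The result is

$$|\Omega|/8\le|\Omega|/16+12\sqrt d\,|E| .$$

Hence $E$ fills a fixed fraction of $\Omega$, which has volume $w$ in the original coordinates. ■

**Proof of Theorem 3** Take

$$q=\big\lfloor\min\{K/(3d),\,(n/\lambda)^{1/(d+2)}\}\big\rfloor .$$

Let $s$ be the largest reciprocal of an integer with $s^{\alpha+d-1}\le\lambda q^{d+2}/n$. The image (15) lies in $\mathcal F_K$, and (P2) allows $D=C(na^2w+\lambda)$ in Lemma 4. By the choice of $s$,

$$18D/\lambda\le C(\varepsilon_0^2+q^{-d})\,q^ds^{-(d-1)} .$$

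This is at most $c_2q^ds^{-(d-1)}$ if $\varepsilon_0$ is small and $K$ and $n/\lambda$ exceed a constant. Lemmas 4 and 6 bound the risk below by

$$ca^2w\asymp q^{-2}\Big(\frac{\lambda q^{d+2}}n\Big)^{\frac1{1+\rho}}=\Big(\frac{\lambda q^{d-2\rho}}n\Big)^{\frac1{1+\rho}} .$$

Since $d-2\rho>0$, substituting the value of $q$ proves the theorem. ■
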